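# How Many Pages Does Wrapper Induction Need? Refuting and Repairing the HLRT Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushmerick, Weld and Doorenbos bound the number of example pages needed to learn an HLRT wrapper, with no dependence on page length. We show that their theorem is false, for their algorithm and for every other learner, so it has no proof at full strength. We give a short proof of a replacement. Suppose that pages are drawn independently and labeled exactly, that each holds at least one tuple of $K$ attributes, and that the first has length at most $S$. Then $O((K+\log S+\log(1/\delta))/\epsilon)$ pages suffice for every consistent wrapper to have error at most $\epsilon$, with confidence $1-\delta$. This order is optimal for pages with $M$ tuples when $\epsilon\le 1/8$, $\delta\le 1/4$, $S\ge 22KM$, and the alphabet has at least six letters.

## 1 Introduction

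An on-line telephone directory answers each query with a page of names and numbers. A *wrapper* recovers this table from the surrounding text. A system that learns wrappers from labeled pages must decide when it has seen enough of them.

The main theorem of [Kushmerick *et al.*, 1997], which we call KWD, offers such a test for the head-left-right-tail (HLRT) wrappers. The test looks only at the numbers of pages, tuples and attributes. We set out to simplify the proof of this theorem. That goal cannot be met, because the theorem is false.

We establish three things instead. *First*, we give counterexamples that defeat every learner. One has short pages and many attributes. Another has long pages, each with a single one-attribute tuple. *Second*, we prove a corrected bound for independent, exactly labeled, nonempty pages. The proof needs only one fact about intervals and one probability estimated in two ways. It also recovers the KWD test when $\delta$ is small enough in terms of $K$ and the page length, and the number of pages is at least of order $1/\epsilon$. *Third*, we show that the corrected bound is optimal up to a constant factor, in the parameter range given in the abstract.

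Sec. 2 defines wrappers, and Sec. 3 states the KWD theorem. We refute it in Sec. 4, repair it in Sec. 5, and prove the matching lower bound in Sec. 6. Sec. 7 credits earlier work. No proof relies on an outside result about wrappers or learning.

## 2 Wrappers

A *page* is a string over a finite alphabet. Its *label* lists $M\ge1$ tuples of $K$ attributes in page order. Attribute $k$ of tuple $m$ is the text between positions $b_{m,k}$ and $e_{m,k}$. The *head* is the text before $b_{1,1}$, and the *tail* is the text after $e_{M,K}$.

An HLRT wrapper is a vector of strings $w=\langle h,t,\ell_1,r_1,\dots,\ell_K,r_K\rangle$. It moves a cursor through the page:

```
move the cursor past the first h
while the next l_1 begins before the next t
    for k = 1, ..., K
        move the cursor past the next l_k
        move the cursor to the start of the next r_k,
            reporting the text passed over
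```

As in Appendix A of KWD, $r_k$ is not consumed. If the loop test finds $t$ but no $\ell_1$, the loop ends. Any other unsuccessful search aborts the run. The wrapper is *correct* on a labeled page if it halts normally and reports exactly the labeled positions.

One could instead tolerate a missing $t$ on new pages, or compare extracted strings rather than positions. Either change can only lower the error in our upper bounds, and neither affects our lower bounds.

## 3 Learning wrappers from examples

A *resource* is a distribution $D$ on labeled pages. A learner receives $N$ independent examples $z_1,\dots,z_N$ from $D$, holding $T$ tuples in all. The error $E(w)$ is the probability that $w$ is not correct on a fresh example.

A wrapper is *consistent* if it is correct on all the examples. KWD's learner, BuildHLRT, is specified to return a consistent wrapper, and our upper bounds use nothing else about it.

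**The KWD theorem** (their Theorem 1) asserts that for all $0<\epsilon,\delta<1$, if BuildHLRT returns $w$ and

$$\Big(1-2\big(1-\tfrac{\epsilon}{2}\big)^{T}\Big)^{2K}\Big(1-2\big(1-\tfrac{\epsilon}{2}\big)^{N}\Big)^{2}>1-\delta, \tag{1}$$

then $\Pr[E(w)>\epsilon]<\delta$.

Because the exponents are even, (1) has spurious solutions in which the bases are close to $-1$. We do not exploit them. Both bases are positive in all our counterexamples.

## 4 Building counterexamples

We construct pages whose labels reveal nothing about one another. Fix $K,M\ge1$ and $n\ge0$, and use the six letters `0` `1` `#` `[` `]` `;`.

**Wrappers.** For $f\in\{0,1\}^n$, the *marker* of $f$ is `#` followed by $f$. For $f\in\{0,1\}^n$ and $g\in\{0,1\}^K$, the wrapper $w_{f,g}$ is defined as follows:

- $h$ is the marker of $f$, $t$ is `;`, and every $\ell_k$ is `[`.
- $r_k$ is `]` if $g_k=0$, and `]]` if $g_k=1$.

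**Pages.** We assemble pages from these pieces:

- $U$ is the concatenation of all markers, and $U_{j,a}$ is the concatenation of those with $f_j=a$.
- $X_0$ is $KM$ copies of the field `[0]]`, followed by `;`. Likewise $X_1$ is $KM$ copies of `[1]]`, followed by `;`.
- $Y_k$ is $X_0$ with the $k$-th field of each of its $M$ tuples changed to `[0]1]]`.

The $n+K$ pages are

$$P_j=U_{j,0}\,X_0\,U_{j,1}\,X_1\,\mathtt{[}\quad(1\le j\le n),\qquad Q_k=U\,Y_k\,\mathtt{[}\quad(1\le k\le K).$$

Each has length at most $(n+1)2^n+8KM+3$ and contains every marker exactly once.

**Labels.** On $P_j$, the wrapper $w_{f,g}$ finds its marker in $U_{j,f_j}$, reads the table $X_{f_j}$, and stops at the `;`. So every attribute equals $f_j$.

On $Q_k$, it reads attribute $k$ as `0` if $g_k=0$ and as `0]1` if $g_k=1$. All other attributes are `0`.

Thus every page has $M$ tuples and two possible labels, and *each page's label is selected by its own bit of $(f,g)$*. Appendix A checks that BuildHLRT does return a wrapper on such examples.

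**Lemma 1 (Unseen pages).** *Fix a learner and a distribution on these pages. Label the pages by $w_{f,g}$, with $(f,g)$ uniformly random. Condition on the sequence of pages drawn, and let $u$ be the total probability of the pages not drawn. Then the learner's output $w$ has $E(w)\ge u/2$ with probability at least $1/2$.*

*Proof.* Fix the learner's random choices, if any. If $u=0$ there is nothing to prove. Otherwise, pair each $(f,g)$ with the vector obtained by flipping the bits of all undrawn pages. Paired vectors give the same labeled sample, and hence the same $w$. They disagree on the label of every undrawn page, so the two errors of $w$ sum to at least $u$. At least one of them is therefore at least $u/2$. ∎

**Theorem 1 (Counterexamples).** *Let $n+K\ge2N$. For every learner there is a resource, labeled exactly by an HLRT wrapper, on which $N$ examples leave*

$$\Pr[E(w)\ge 1/4]\ge1/2.$$

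*Every page of the resource has $M$ tuples of $K$ attributes and length at most $(n+1)2^n+8KM+3$.*

*Proof.* Use the uniform distribution on the $n+K$ pages. Then $u\ge1/2$ for every sample. By Lemma 1 the inequality holds on average over $(f,g)$, so it holds for some $(f,g)$. ∎

For example, take $\epsilon=\delta=0.1$, $N=72$ and $M=5$, as KWD do, so that $T=360$. We have $0.95^{72}<0.025$, and hence $0.95^{360}<10^{-8}$. For every $K\le144$, the left side of (1) therefore exceeds

$$(1-576\cdot10^{-8})\cdot0.95^2>0.9 .$$

So the KWD theorem promises that the error exceeds $0.1$ with probability below $0.1$. With $K=144$ and $n=0$, Theorem 1 gives error at least $1/4$ with probability at least $1/2$, on pages of fewer than 6,000 characters. Taking $K=4$ and $n=140$ refutes KWD's own numerical example, though with enormous pages.

Assuming that the tuples on a page are independent would not rescue the theorem. Take $K=M=1$, so that $T=N$ and each page has only one tuple. For any $\epsilon<1/4$ and $\delta\le1/2$, inequality (1) holds for all large $N$. Theorem 1 with $n=2N-1$ contradicts the conclusion for every such $N$. A correct test must therefore use more than $K$, $T$, $N$, $\epsilon$ and $\delta$.

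## 5 PAC analysis

The length of a single page is enough additional information.

**Theorem 2 (HLRT sample complexity).** *Condition on the first example, and let $S\ge3$ be an upper bound on its length. For any $0<\epsilon<1$ and $0<p<1$,*

$$\Pr[\text{some consistent } w \text{ has } E(w)>\epsilon]\;\le\; S^5\,p^{-(4K-2)}\,\big(1-(1-p)\epsilon\big)^{N-1}. \tag{2}$$

*In particular, this probability is less than $\delta$ if*

$$N\ \ge\ 1+\frac2\epsilon\Big(3K+5\ln S+\ln\frac1\delta\Big).$$

For example, let $\epsilon=\delta=0.1$, $K=4$ and $S=10^4$. Then (2) with $p=1/5$ shows that 852 pages suffice. Since $N$ may be chosen after the first page is seen, the theorem gives a termination test that needs no prior bound on page length.

Call $\langle h,t,\ell_1\rangle$ the *frame* of a wrapper, and call the other $2K-1$ delimiters *inner*. Once the frame is fixed, a few examples carry all the information in the sample.

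**Lemma 2 (Witnesses).** *Suppose some wrapper with frame $c$ is consistent. Then there are at most $4K-2$ examples, the* witnesses, *such that every wrapper with frame $c$ that is correct on the witnesses and on $z_1$ is consistent.*

*Proof.* Define what it means for each part of a wrapper to *fit* a labeled page.

- $r_k$ fits if, for every $m$, its first occurrence from $b_{m,k}$ onward begins at $e_{m,k}$.
- $\ell_k$, for $k\ge2$, fits if, for every $m$, its first occurrence from $e_{m,k-1}$ onward ends at $b_{m,k}$.
- The frame fits if it enters the loop and moves the cursor to $b_{m,1}$ for every $m$, and ends the loop at $e_{M,K}$. Here the cursor starts just past the first $h$ for $m=1$, and at $e_{m-1,K}$ for $m>1$.

By induction along the run, a wrapper is correct exactly when its frame and all its inner delimiters fit.

The choices of $r_k$ that fit $z_1$ are prefixes of one string, the text of $z_1$ from $e_{1,k}$ onward. List them by length. We claim that those which also fit $z_i$ form an interval of this list. Suppose $x$ is a prefix of $y$, $y$ is a prefix of $x'$, and both $x$ and $x'$ fit $z_i$. Then $y$ occurs at each $e_{m,k}$ of $z_i$, because $x'$ does. No search finds $y$ earlier, because it would then find $x$ earlier. So $y$ fits $z_i$. The same argument applies to $\ell_k$, with suffixes and right endpoints.

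Each inner delimiter thus gives $N$ intervals, which are nonempty because a consistent wrapper exists. Their intersection is the intersection of two of them: one that starts last and one that ends first. Take the two corresponding examples for each of the $2K-1$ inner delimiters. ∎

*Proof of Theorem 2.* If a wrapper is correct on $z_1$, then $h$ and $t$ are substrings of that page and $\ell_1$ is a suffix of its head. This leaves at most $(S+1)\big(1+S(S+1)/2\big)^2\le S^5$ frames. Fix one of them, $c$. Let $B$ be the event that some consistent wrapper with frame $c$ has error greater than $\epsilon$.

*Mark* $z_1$, and mark each other example independently with probability $p$. Let $V$ be the set of wrappers with frame $c$ that are correct on the marked examples. Let $G$ be the set of labeled pages on which every member of $V$ is correct. Consider the event

$$C:\qquad D(G)<1-\epsilon,\ \text{ yet } G \text{ contains every unmarked example.}$$

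First condition on the marks and the marked examples. This fixes $G$, while the unmarked examples remain independent draws from $D$. If there are $j$ of them, $C$ has probability at most $(1-\epsilon)^j$. Averaging over the marks gives

$$\Pr[C]\le\big(p+(1-p)(1-\epsilon)\big)^{N-1}=\big(1-(1-p)\epsilon\big)^{N-1}.$$

Now condition instead on a sample for which $B$ holds, and let $w$ be a wrapper that shows it. With probability at least $p^{4K-2}$, all the witnesses of Lemma 2 are marked. In that case every member of $V$ is consistent, so $G$ contains all the examples. Also $w\in V$, so $D(G)\le1-E(w)<1-\epsilon$. Hence

$$\Pr[C]\ge p^{4K-2}\Pr[B].$$

Comparing the two estimates and summing over the frames proves (2). For the last assertion, take $p=1/2$ and use $2^{4K-2}<e^{3K}$ and $1-\epsilon/2\le e^{-\epsilon/2}$. ∎

The original test survives when the required confidence is very high.

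**Corollary 1 (Where the KWD test is valid).** *Suppose the first page has length at most $S$, where $S\ge3$. Suppose also that $(1-\epsilon/2)^N\le1/2$ and $\delta\le2^{-16K}S^{-10}$. If (1) holds, then $\Pr[E(w)>\epsilon]<\delta$ for any learner that returns a consistent wrapper $w$.*

*Proof.* Put $x=(1-\epsilon/2)^N$. The first factor of (1) is at most 1, so $1-2x\ge(1-2x)^2>1-\delta$, and hence $x<\delta$. Bernoulli's inequality gives $1-3\epsilon/4\le(1-\epsilon/2)^{3/2}$. Since $1-3\epsilon/4>1/4$, the bound (2) with $p=1/4$ is at most

$$4^{4K-1}S^5x^{3/2}<2^{8K}S^5\delta^{3/2}\le\delta.\qquad ∎$$

## 6 Matching the bound

The pages of Sec. 4 show that each term in Theorem 2 is needed, however the learner uses the tuples on a page.

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/8$, $\delta\le1/4$ and $S\ge22KM$. Consider the HLRT-labeled resources over six letters whose pages have length at most $S$ and hold $M$ tuples of $K$ attributes. A learner that achieves $\Pr[E(w)>\epsilon]<\delta$ on all of them from $N$ examples must have*

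$$N>\frac{K+\ln S+\ln(1/\delta)}{172\,\epsilon}.$$

*Proof.* Use the construction of Sec. 4 with $n=\lfloor\log_4(S/2)\rfloor\ge1$. Its pages have length at most $4^n+11KM\le S$. Put $q=n+K-1$, so that $q\ge\max(n,K)$. Since $\ln S<(2n+3)\ln2<4n$, we have $K+\ln S<5q$. The learner's guarantee holds for each $(f,g)$, so it also holds for a random $(f,g)$.

Give $q$ of the pages probability $8\epsilon/q$ each, and give the last page the remainder. Suppose $N\le q/(32\epsilon)$. The expected number of draws among the $q$ pages is then at most $q/4$. By Markov's inequality, with probability at least $1/2$ there are at most $q/2$ such draws, and then $u\ge4\epsilon$. Lemma 1 gives $\Pr[E(w)\ge2\epsilon]\ge1/4\ge\delta$, a contradiction. Therefore $K+\ln S<5q<160\epsilon N$.

Next give one page probability $3\epsilon$, and give another the remainder. The first is never drawn with probability $(1-3\epsilon)^N\ge e^{-6\epsilon N}$. Lemma 1 then forces $\delta>\frac12e^{-6\epsilon N}$. As $\delta\le1/4$, this implies $\ln(1/\delta)<12\epsilon N$. Adding the two inequalities completes the proof. ∎

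Theorem 3 also explains the restriction on $\delta$ in Corollary 1. For $M=1$, Bernoulli's inequality shows that (1) holds as soon as $N>(2/\epsilon)\ln((4K+4)/\delta)$. So in the range of Theorem 3, the KWD test can be valid for all pages of length at most $S$ only if $\ln(1/\delta)=\Omega(K+\ln S)$ as $K+\ln S$ grows.

## 7 Related work

KWD defer the proof of their theorem to a thesis then in preparation [Kushmerick, 1997]. We have not been able to consult the thesis or the journal version [Kushmerick, 2000]. As we recall them, both replace (1) by bounds involving the length of the shortest example. We also recall that the thesis treats the inner delimiters as intervals and counts the frames, under additional probabilistic assumptions. We claim neither this division nor the use of page length as new. We know of no earlier counterexample to (1), and no earlier matching bounds for HLRT.

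The simplest correct argument we know counts all wrappers that are correct on one page and applies the union bound, as in [Blumer *et al.*, 1987]. It is shorter than Sec. 5, but it gives $K\log S$ where Theorem 2 has the optimal $K+\log S$.

On the probabilistic side, the witnesses form a version space compression set in the sense of [Wiener *et al.*, 2015]. Generalization bounds of the order we need are known for stable compression schemes [Bousquet *et al.*, 2020] and for such sets [Hanneke & Kontorovich, 2021]. Their argument partitions the sample into blocks. We replace the blocks by independent marks, which is the sampling device of [Clarkson & Shor, 1989].

On the lower-bound side, placing one marker for each bit vector is the idea used in [Golovnev *et al.*, 2019] to bound the VC dimension of substring matching from below. The skewed distributions in Sec. 6 follow [Ehrenfeucht *et al.*, 1989].

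## 8 Conclusions

The KWD theorem is false as stated, and we have not proved it. It overlooks two difficulties. Many tuples on one page cannot replace many pages, and a long head offers many competing choices of $h$. For independent, exactly labeled, nonempty pages, Theorem 2 accounts for both with an additive cost of order $(K+\log S)/\epsilon$. In the range of Theorem 3, no learner can avoid this cost. We have not treated KWD's extension to imperfect labels.

## A BuildHLRT's conditions on the counterexamples

The KWD theorem presupposes that BuildHLRT returns a wrapper. We check that $w_{f,g}$ passes every test in Fig. 4 of KWD, on any sample of the pages of Sec. 4 that it labels. The exhaustive search there consequently succeeds, in whatever order it proceeds.

1. Each instance of attribute $k$ is followed by $r_k$ and does not contain it. It is a single bit if $r_k$ is `]`, and either a single bit or `0]1` if $r_k$ is `]]`.
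2. Each separator between consecutive attributes or tuples is `]][` or `]1]][`. It ends with its only `[` and contains no `;`. This gives the conditions on $\ell_2,\dots,\ell_K$, and condition (d).
3. Each head contains $h$ and ends with `[`. Only markers lie between the two. This gives conditions (a) and (c).
4. Each tail begins with `]];` or `]1]];` and ends with `[`. So $t$ occurs in the tail and precedes $\ell_1$, which is condition (b).
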